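\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\lr}{\mathrm{lr}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\simi}{\mathrm{sim}}
\newcommand{\vmf}{\mathrm{vmf}}
\newcommand{\cN}{\mathcal N}

\title{\bf A Short Proof of Latent Embedding Recovery for Spherical Mixture Integration under Local Regularity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SMILE estimator of Zhang, Duan, Xia, Zhou and Cai combines multi-source embeddings, relational labels and a spherical mixture. Their main theorem bounds the error of the latent embeddings for suitable weights. We give a short proof of this bound for a minimizer near the truth, assuming non-degeneracy, bounded logits, balanced and separable clusters, and local quadratic growth of the expected losses. One elementary lemma on random polynomials controls the noise in all three data losses, nuisance parameters included. Adding four inequalities then gives the bound, with explicit weights and two slightly sharper rates. Six of the original assumptions are stated formally only in a supplement that was not available to us. We therefore formulate our own versions, and have not verified that the original ones imply them. For fixed latent dimension, we also derive the growth condition from direct conditions on the model and the sampling design.
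\end{abstract}

\section{Introduction}

\subsection{Background}

Health systems record the same clinical concept under different codes, and their vocabularies overlap only in part. The SMILE method of \citet{smile} places all codes on a common sphere by minimizing a weighted sum of four losses. Its main guarantee, Theorem~1 of that paper, says that for suitable weights the estimated positions attain the best of three rates. These come from the source embeddings, from relatedness labels, and from the mixture together with similarity labels.

The objective is non-convex, and the positions interact with unknown loadings, regression coefficients and mixture parameters. We show that these interactions need not be tracked. The noise in each data loss is a polynomial in the parameters, either exactly, or after clearing a denominator, or up to a negligible remainder. For a random polynomial, a tail bound at each point already implies a uniform bound.

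\subsection{Related Work}

\citet{smile} work in the framework of well-initialized non-convex estimation \citep{bwy,lw}, assuming local strong convexity and Hessian regularity. We know of no other proof of their theorem. The closest related analyses concern a network observed together with node variables \citep{zxz,ctd}. For squared losses, \citet{ctd} bound the reconstruction error by comparing objective values, and obtain a harmonic-mean rate for the positions through a profiled local analysis. Their model has no mixture or logistic component. Comparison of objective values is the classical basic inequality \citep{vdg}. \citet{lrzz} give prediction bounds for rank-constrained least squares under arbitrary designs, using covering numbers.

The idea behind our lemma comes from approximation theory. Interpolating a power of a polynomial at Fekete points produces a small set that controls its supremum; see \citet{bbcl} and \citet[Section~4.1]{ap}, and \citet{barvinok} for a tensor-power version. \citet{zk} combine such norming sets with a union bound to study sketching. Lemma~\ref{lem} is a weighted form of this known argument, and we prove it in full.

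\subsection{Contributions}

We bound each excess loss from below by a squared error minus a noise level, and weight each loss by the reciprocal of its noise level. The sum of the four inequalities gives all three rates for a single estimator. The proof computes no Hessian of the objective, needs no error bound for the loadings, the relatedness matrix or the concentration, and takes no limit in the weights. Its only probabilistic inputs are the Markov, Hoeffding and Hanson--Wright inequalities. The dimension, the number of sources and the number of clusters may all grow.

The comparison with \citet{smile} has one limit. Their proofs and the formal statements of their Assumptions~3--8 are not in the arXiv text available to us, which describes those assumptions in words. We prove their full bound under explicit conditions modeled on that description. We cannot certify that the two sets of hypotheses coincide, and Section~\ref{sec:theory} identifies the choices we made.

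\section{The SMILE Methodology}

\subsection{Generative Model}

There are $n$ features and $K$ clusters with unit mean directions $\mu_k\in\mathbb R^r$, where $r\ge2$. Feature $i$ has known prior probabilities $\pi_{ik}$ and a label $z_i$ with $\pi_{iz_i}>0$. It is an \emph{anchor} if its prior is a point mass. Given the labels, the unit vectors $V_i$ are independent, with von Mises--Fisher densities $C_r(\kappa)\exp(\kappa\mu_{z_i}^\top v)$ for some $\kappa>0$. They form the rows of a matrix $V$.

Source $l\in[L]$ covers a set $\mathcal S_l$ of features. Put $N=\sum_l|\mathcal S_l|$, and let $D_0\ge1$ be the least number of sources covering a feature, so that $N\ge D_0n$. With $V_{(l)}$ denoting the rows of $V$ in $\mathcal S_l$, we observe
\[
U_l=M_l+E_l,\qquad M_l=V_{(l)}W_l^\top,\qquad W_l\in\mathbb R^{r_l\times r}.
\]
We also observe a binary label $\delta_\omega$ for each pair $\omega=(i,j)$ in two lists $\Omega_R$ and $\Omega_S$, of lengths $n_R$ and $n_S$. Write $g(u)=1/(1+e^{-u})$ and $\Theta_{kk'}=\beta_1+\beta_2\mu_k^\top\mu_{k'}$. The success probabilities are
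\[
q_\omega=g(\beta_3+V_i^\top RV_j)\quad(\omega\in\Omega_R),\qquad
q_\omega=g(\Theta_{z_iz_j})\quad(\omega\in\Omega_S),
\]
where $R$ is symmetric. Given $V$, $z$ and the lists, the labels are independent, and the entries of $E_1,\dots,E_L$ are independent and centered, with variance $\sigma^2>0$ and sub-Gaussian norm at most $C_0\sigma$.

\subsection{Composite Quasi-likelihood Estimation}

Let $\theta=(V,W,\mu,\kappa,\beta,R)$ be the truth. Primes mark a candidate $\theta'$, which obeys the same constraints, and quantities computed from it. Its fitted logits are
\begin{equation}\label{eq:eta}
\eta'_\omega=\beta_3'+V_i'^\top R'V_j'\quad(\omega\in\Omega_R),\qquad
\eta'_\omega=\log\frac{\sum_{k,k'}\pi_{ik}\pi_{jk'}\,g(\Theta'_{kk'})}{\sum_{k,k'}\pi_{ik}\pi_{jk'}\,g(-\Theta'_{kk'})}\quad(\omega\in\Omega_S).
\end{equation}
With $\psi(u)=\log(1+e^u)$, the four SMILE losses can be written as
\begin{align*}
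\ell_\lr&=\frac1N\sum_l\frac{\|U_l-V'_{(l)}W_l'^\top\|_F^2}{r_l},&
\ell_\rel&=\frac1{n_R}\sum_{\Omega_R}\{\psi(\eta'_\omega)-\delta_\omega\eta'_\omega\},\\
\ell_\vmf&=-\frac1{n\kappa'}\sum_i\log\sum_k\pi_{ik}C_r(\kappa')e^{\kappa'\mu_k'^\top V_i'},&
\ell_\simi&=\frac1{n_S}\sum_{\Omega_S}\{\psi(\eta'_\omega)-\delta_\omega\eta'_\omega\}.
\end{align*}
The estimator $\widehat\theta$ minimizes
\begin{equation}\label{eq:obj}
\ell_\lr+w_\rel\ell_\rel+w_\simi\ell_\simi+w_\vmf\ell_\vmf .
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

Fix constants $0<c_0\le1\le C_0$. The positive constants $c$ and $C$, and those implied by $\lesssim$, depend only on $c_0$ and $C_0$ unless stated otherwise. We abbreviate the spherical rate by
\[
\rho=\frac{r-1}{\kappa}+\frac{Kr^2\log(rK)}{n_S}.
\]

\subsection{Identifiability}

A common rotation of the parameters leaves every loss unchanged. We therefore measure errors by
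\[
d^2(V',V)=\min_O\frac1n\sum_i\|V_i'-OV_i\|^2,\qquad
d^2(\mu',\mu)=\min_O\frac1K\sum_k\|\mu_k'-O\mu_k\|^2,
\]
where $O$ ranges over orthogonal matrices. \citet{smile} use a rotation that brings the estimator within a fixed radius of the truth. That requirement leaves room for further small rotations, and a vanishing bound cannot hold for all of them. We read their alignment as the best one.

\subsection{Assumptions}

\begin{definition}[Neighborhood]
The set $\cN$ consists of the candidates for which all of $\|V_i'-V_i\|$, $\|\mu_k'-\mu_k\|$, $|\beta_j'-\beta_j|$, $\|R'-R\|$ and $|\kappa'-\kappa|$ are at most $\epsilon$. Here $\epsilon>0$ is sufficiently small in terms of $c_0$ and $C_0$. The loadings are unrestricted.
\end{definition}

\begin{Assumption}[Local solution]\label{a:local}
After a rotation, $\widehat\theta$ belongs to $\cN$ and minimizes \eqref{eq:obj} over $\cN$.
\end{Assumption}

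This holds when the minimizer of \eqref{eq:obj} lies in $\cN$ up to rotation, which is Assumption~1 of \citet{smile}.

\begin{Assumption}[Balance, non-degeneracy and bounded logits]\label{a:basic}
We have $K\le n$, and no cluster has more than $C_0n/K$ features. The $r$th singular value of each $M_l$ is at least $c_0\sigma$. The numbers $|\beta_1|,|\beta_2|,|\beta_3|,\|R\|$ are at most $C_0$.
\end{Assumption}

In particular $r\le|\mathcal S_l|\le n$. All logits are bounded on $\cN$, so that
\begin{equation}\label{eq:kl}
c(\eta'_\omega-\eta_\omega)^2\le\psi(\eta'_\omega)-\psi(\eta_\omega)-g(\eta_\omega)(\eta'_\omega-\eta_\omega)\le\tfrac18(\eta'_\omega-\eta_\omega)^2 .
\end{equation}

\begin{Assumption}[Cluster separability]\label{a:sep}
For all but $C_0\rho n$ features, the posterior odds against the true cluster satisfy
\[
G_i\equiv\sum_{k\ne z_i}\frac{\pi_{ik}}{\pi_{iz_i}}\exp\{\kappa(\mu_k-\mu_{z_i})^\top V_i\}\le e^{-c_0\kappa}.
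\]
\end{Assumption}

Anchors have $G_i=0$. In terms of the margin $m_i$ of \citet{smile}, we have $G_i\le Ke^{-m_i}$. Their separability condition makes the fraction of small margins vanish. The use of odds and the size $C_0\rho$ of the exceptional fraction are our choices.

The last assumption takes the place of local strong convexity. Define the noise-free discrepancies
\[
X_\lr=\min_{W'}\frac1N\sum_l\frac{\|V'_{(l)}W_l'^\top-M_l\|_F^2}{r_l},\qquad
X_\rel=\frac1{n_R}\sum_{\Omega_R}(\eta'_\omega-\eta_\omega)^2,
\]
and define $X_\simi$ like $X_\rel$, using $\Omega_S$. Let $\bar\Delta_\simi$ be the expectation of $\ell_\simi(\theta')-\ell_\simi(\theta)$ given $V$, $z$ and the lists.

\begin{Assumption}[Local growth]\label{a:growth}
There are numbers $\lambda_\lr\ge c_0D_0n/(rN)$ and $\lambda_\rel\ge c_0/\{r\log(nL)\}$ such that, throughout $\cN$,
\begin{enumerate}
\item[(a)] $X_\lr\ge\lambda_\lr\, d^2(V',V)$ and $X_\rel\ge\lambda_\rel\, d^2(V',V)$;
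\item[(b)] $X_\simi\ge(c_0/r)\{d^2(\mu',\mu)+|\beta_1'-\beta_1|^2+|\beta_2'-\beta_2|^2\}$;
\item[(c)] $\bar\Delta_\simi\ge c_0X_\simi-C_0\rho/r$.
\end{enumerate}
\end{Assumption}

In view of \eqref{eq:kl}, these conditions say that the expected losses grow quadratically away from the truth, as they do under strong convexity about a stationary point. The curvatures $D_0/N$ and $1/(rn)$ in the denominator of the original bound correspond to $\lambda_\lr\asymp D_0n/N$ and $\lambda_\rel\asymp1/r$. Part~(a) asks for less, by factors of $r$ and $\log(nL)$.

Part~(c) is our version of the statement in \citet{smile} that the truth is the nearby stationary point. It is a condition on the priors. By \eqref{eq:kl} and the Cauchy--Schwarz inequality,
\[
\bar\Delta_\simi\ge cX_\simi-CB_\pi,\qquad B_\pi=\frac1{n_S}\sum_{\Omega_S}\{q_\omega-g(\eta_\omega)\}^2 .
\]
Thus (c) holds whenever $B_\pi\lesssim\rho/r$, and in particular when the similarity likelihood is correctly specified. For arbitrary priors one may drop (c) and replace $\rho$ by $\rho+rB_\pi$ throughout, with the same proof. Supplement~B gives sufficient conditions for all three parts.

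\subsection{Theoretical Guarantees}

Define four noise levels and the corresponding weights by
\begin{equation}\label{eq:weights}
s_\lr=\frac{\sigma^2nr\log(nL)}N,\quad s_\rel=\frac{nr}{n_R},\quad s_\simi=\frac\rho r,\quad s_\vmf=\rho,\qquad w_j=\frac{s_\lr}{s_j}.
\end{equation}

\begin{Theorem}[Recovery of latent embeddings]\label{thm}
Use the weights \eqref{eq:weights}. On an event of probability at least $1-(nL)^{-50}-3(rK)^{-50}$, Assumptions~\ref{a:local}--\ref{a:growth} imply
\begin{equation}\label{eq:main}
d^2(\widehat V,V)\lesssim\frac{s_\lr}{\lambda_\lr}\wedge\frac{s_\rel}{\lambda_\rel}\wedge\rho .
\end{equation}
Consequently, for all $w\ge0$, and in particular for $w=w_\rel$,
\begin{equation}\label{eq:orig}
d^2(\widehat V,V)\lesssim\frac{\log(nL)}n\left(\frac{C_1\sigma rN^{-1/2}+C_2w\,n_R^{-1/2}}{D_0N^{-1}+C_3w(rn)^{-1}}\right)^2\wedge\left(\frac{r-1}\kappa+\frac{Kr^2\log(rK)}{n_S}\right).
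\end{equation}
Here $C_1,C_2,C_3$ are any positive constants, on which the implied constant in \eqref{eq:orig} may depend.
\end{Theorem}

Inequality \eqref{eq:orig} is the conclusion of Theorem~1 of \citet{smile}, and our failure probability is smaller than theirs. Their statement does not mention $w_\simi$. We choose this weight too, since at $w_\simi=0$ the estimator ignores the similarity labels. Substituting the curvatures of the original bound into \eqref{eq:main} gives the following.

\begin{Corollary}
In the setting of Theorem~\ref{thm}, if $\lambda_\lr\gtrsim D_0n/N$ and $\lambda_\rel\gtrsim1/r$, then
\[
d^2(\widehat V,V)\lesssim\frac{\sigma^2r\log(nL)}{D_0}\wedge\frac{r^2n}{n_R}\wedge\rho .
\]
\end{Corollary}

The first two terms improve on the values of the first term of \eqref{eq:orig} at $w=0$ and $w=\infty$, by factors of $rN/(D_0n)$ and $\log(nL)$.

\section{Conclusion}

Under the stated local conditions, the SMILE recovery bound follows from one comparison of objective values and a dimension count for polynomials. Like the original theorem, the result concerns a minimizer near the truth, and does not show that an algorithm finds one. The weights depend on $\sigma$ and $\kappa$, but the proof needs them only up to constant factors. Supplement~A contains the entire proof and does not use Supplement~B.

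\section*{Supplement A: Proof of Theorem~\ref{thm}}

We use two standard tail bounds. Let $\xi$ have independent centered entries of sub-Gaussian norm at most $\nu$. For a fixed vector $a$, a fixed matrix $A$ and $t>0$, each of
\begin{equation}\label{eq:tails}
|a^\top\xi|\le C\nu\|a\|\sqrt t,\qquad
|\xi^\top A\xi-\mathbb E\,\xi^\top A\xi|\le C\nu^2(\|A\|_F\sqrt t+\|A\|t)
\end{equation}
fails with probability at most $2e^{-t}$. These are the Hoeffding and Hanson--Wright inequalities \citep[Theorems~2.6.3 and~6.2.1]{vershynin}.

\begin{Lemma}[From pointwise to uniform bounds]\label{lem}
Let $Y$ be a polynomial of degree at most $m\ge1$ in $p$ real variables, with random coefficients. Let $T\subset\mathbb R^p$ and $b:T\to(0,\infty)$ be nonrandom. If $\mathbb P\{|Y(x)|>b(x)\}\le\alpha$ for each $x\in T$, then $|Y|\le6b$ on all of $T$ with probability at least $1-(6m^2)^p\alpha$.
\end{Lemma}

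\begin{proof}
Suppose first that $T$ is finite, and put $k=mp$. The functions $P/b^k$ on $T$, with $P$ a polynomial of degree at most $mk$, form a space of dimension $D\le\binom{p+m^2p}{p}\le(6m^2)^p$. Take a basis $f_1,\dots,f_D$ and points $x_1,\dots,x_D\in T$ maximizing $|\det(f_i(x_j))|$. By Cramer's rule, evaluation at any $x\in T$ is a combination of the evaluations at the $x_j$ with coefficients in $[-1,1]$. Applied to $(Y/b)^k$, this gives
\[
\max_T|Y|/b\le D^{1/k}\max_j|Y(x_j)|/b(x_j),\qquad D^{1/k}\le(6m^2)^{1/m}\le6 .
\]
The $x_j$ are nonrandom, so a union bound proves the claim. For general $T$, apply this to increasing finite sets on whose union the points $(x,b(x))$ are dense in the graph of $b$, and use the continuity of $Y$.
\end{proof}

Given $\theta'\in\cN$, let $\theta^\circ\in\cN$ be the truth with two changes: its concentration is $\kappa'$, and its loadings are the least squares loadings for the true $V$. Put $\Delta_j=\ell_j(\theta')-\ell_j(\theta^\circ)$. We bound each $\Delta_j$ from below, uniformly on $\cN$. In Steps~1--3 we condition on $V$, $z$ and the lists, which determine whether Assumptions~\ref{a:basic}--\ref{a:growth} hold.

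\paragraph{Step 1: source embeddings.}
Let $T$ be the set of $V'$ allowed in $\cN$ for which every $V'_{(l)}$ has rank $r$. Let $P_l$ and $P_l'$ project onto the column spaces of $V_{(l)}$ and $V'_{(l)}$. Minimizing over the loadings gives $NX_\lr=\sum_lr_l^{-1}\|(I-P_l')M_l\|_F^2$ and
\[
N\Delta_\lr\ge NX_\lr+Y,\qquad
Y=\sum_l\frac{2\langle(I-P_l')M_l,E_l\rangle+\langle P_l-P_l',E_lE_l^\top\rangle}{r_l}.
\]
The part of $Y$ that is linear in the noise has coefficients of squared norm at most $4NX_\lr$. The quadratic part has a block diagonal matrix $A$, with $r_l$ copies of $(P_l-P_l')/r_l$ for each $l$. Its mean is $\sigma^2\operatorname{tr}A=0$, and $\|A\|\le1$. Since $M_lM_l^\top\succeq c_0^2\sigma^2P_l$,
\[
\|A\|_F^2=2\sum_lr_l^{-1}\|(I-P_l')P_l\|_F^2\lesssim NX_\lr/\sigma^2 .
\]
By \eqref{eq:tails}, each fixed $V'\in T$ satisfies $|Y|\le b\equiv C(\sigma\sqrt{NX_\lr t}+\sigma^2t)$ with probability at least $1-4e^{-t}$.

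Put $h=\prod_l\det(V_{(l)}'^\top V'_{(l)})>0$. By the adjugate formula for $P_l'$, the product $hY$ is a polynomial of degree at most $2rL$ in the $nr$ entries of $V'$. Apply Lemma~\ref{lem} to $hY$ and $hb$, with $t=Cnr\log(nL)$. With probability at least $1-(nL)^{-50}$, we get $|Y|\le6b\le NX_\lr/2+C\sigma^2t$ on all of $T$. Hence
\begin{equation}\label{eq:1}
\Delta_\lr\ge c\lambda_\lr\, d^2(V',V)-Cs_\lr .
\end{equation}
Configurations in general position are dense and belong to $T$, so \eqref{eq:1} extends to $\cN$ by continuity.

\paragraph{Step 2: relatedness pairs.}
By \eqref{eq:kl},
\[
n_R\Delta_\rel\ge c\,n_RX_\rel-Y,\qquad Y=\sum_{\Omega_R}(\delta_\omega-q_\omega)(\eta'_\omega-\eta_\omega).
\]
This $Y$ is a cubic polynomial in $(V',R',\beta_3')$, that is, in at most $3nr$ variables. Apply \eqref{eq:tails} and Lemma~\ref{lem} with $b=C(\sqrt{n_RX_\rel t}+t)$ and $t=Cnr$, and absorb the square root as before. With probability at least $1-e^{-50nr}\ge1-(rK)^{-50}$,
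\begin{equation}\label{eq:2}
\Delta_\rel\ge c\lambda_\rel\, d^2(V',V)-Cs_\rel .
\end{equation}

\paragraph{Step 3: similarity pairs.}
These logits are not polynomials, so we truncate their Taylor series. Put $x=\max_{k,k'}|\Theta'_{kk'}-\Theta_{kk'}|$. On $\cN$ we have $x\le1/2$. Also
\[
x\le|\beta_1'-\beta_1|+|\beta_2'-\beta_2|+2C_0\sqrt K\,d(\mu',\mu),
\]
so Assumption~\ref{a:growth}(b) gives $x^2\lesssim rK(X_\simi\wedge1)$.

Regard $\eta'_\omega-\eta_\omega$ as a function of $\Theta'$, and let $f_\omega$ be its Taylor polynomial of degree $J$ at $\Theta$. On the complex rectangle $|\operatorname{Re}u|\le2C_0+1$, $|\operatorname{Im}u|\le1$, we have $\operatorname{Re}e^{-u}>0$, and hence $\operatorname{Re}g(u)\ge c$ and $|g(u)|\le1$. The two averages in \eqref{eq:eta} inherit these bounds. So, for $x>0$, the logit at $\Theta+\zeta(\Theta'-\Theta)/x$ is analytic in $\zeta$ and bounded by $C$ on $|\zeta|\le1$. By Cauchy's estimate its Taylor coefficients are bounded by $C$. Evaluating at $\zeta=x$ and taking $J=\lceil C\log(rK)\rceil$, we get
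\[
|\eta'_\omega-\eta_\omega-f_\omega|\le Cx^{J+1}\le C2^{-J}x^2\le\tfrac{c_0}4(X_\simi\wedge1).
\]
This also holds when $x=0$. It follows that $\sum f_\omega^2\le4n_SX_\simi$ and
\[
n_S(\bar\Delta_\simi-\Delta_\simi)=\sum_{\Omega_S}(\delta_\omega-q_\omega)(\eta'_\omega-\eta_\omega)\le Y+\tfrac{c_0}4n_SX_\simi,\qquad Y=\sum_{\Omega_S}(\delta_\omega-q_\omega)f_\omega .
\]
Now $Y$ has degree at most $3J$ in the $Kr+2$ variables $(\mu',\beta_1',\beta_2')$. Apply \eqref{eq:tails} and Lemma~\ref{lem} with $b=C(\sqrt{n_SX_\simi t}+t)$ and $t=CKr\log(rK)\lesssim n_Ss_\simi$. By Assumption~\ref{a:growth}(b,c), with probability at least $1-(rK)^{-50}$,
\begin{equation}\label{eq:3}
\Delta_\simi\ge(c/r)\,d^2(\mu',\mu)-Cs_\simi .
\end{equation}

\paragraph{Step 4: the mixture.}
Put $S=n^{-1}\sum_i\|V_i-\mu_{z_i}\|^2$ and $S'=n^{-1}\sum_i\|V_i'-\mu'_{z_i}\|^2$. The angle between $V_i$ and $\mu_{z_i}$ has density $e^{-\kappa(1-\cos\phi)}\sin^{r-2}\phi/F(\kappa)$ on $[0,\pi]$, where $F(\kappa)$ is the normalizing integral. In $F(\kappa/2)$ substitute $\phi=2u$, and use $1-\cos2u\ge2(1-\cos u)$ and $\sin2u\le2\sin u$ on $[0,\pi/2]$. This gives
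\[
\mathbb E\exp(\kappa\|V_i-\mu_{z_i}\|^2/4)=F(\kappa/2)/F(\kappa)\le2^{r-1}.
\]
By independence and Markov's inequality, $S\lesssim(r-1)/\kappa\le\rho$ with probability at least $1-e^{-50nr}\ge1-(rK)^{-50}$.

Since $\theta'$ and $\theta^\circ$ have the same concentration, the normalizing constants cancel in $\Delta_\vmf$. Factoring out the term $k=z_i$ gives
\[
\Delta_\vmf=\frac{S'-S}2-\frac1n\sum_i\frac1{\kappa'}\log\frac{1+G_i'}{1+G_i^\circ},
\]
where $G_i'$ and $G_i^\circ$ are the odds of Assumption~\ref{a:sep} computed at $\theta'$ and $\theta^\circ$. Each $(\mu_k-\mu_{z_i})^\top V_i$ changes by at most $4\epsilon$ on $\cN$. Thus $G_i'\le e^{4\epsilon\kappa'}G_i^\circ$, and every summand is at most $4\epsilon$. If $\kappa<1$, this is at most $\rho$. If $\kappa\ge1$, all but $C_0\rho n$ features have $G_i'\le e^{6\epsilon\kappa}G_i\le1$, and their summands are at most $(\log2)/\kappa'\le2\rho$. In both cases
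\begin{equation}\label{eq:4}
\Delta_\vmf\ge S'/2-Cs_\vmf .
\end{equation}

\paragraph{Step 5: summation.}
The four events hold together with the stated probability. Take $\theta'=\widehat\theta$. Assumption~\ref{a:local} and the weights \eqref{eq:weights} give $\sum_j\Delta_j/s_j\le0$. Inserting \eqref{eq:1}--\eqref{eq:4}, we obtain
\[
\Big(\frac{\lambda_\lr}{s_\lr}+\frac{\lambda_\rel}{s_\rel}\Big)d^2(\widehat V,V)+\frac{d^2(\widehat\mu,\mu)+S'}{\rho}\le C .
\]
This yields the first two terms of \eqref{eq:main}. For the third, let $O$ attain $d(\widehat\mu,\mu)$, and pass from $\widehat V_i$ to $OV_i$ through $\widehat\mu_{z_i}$ and $O\mu_{z_i}$. By cluster balance,
\[
d^2(\widehat V,V)\le3\{S'+C_0d^2(\widehat\mu,\mu)+S\}\lesssim\rho .
\]

Finally, the lower bounds on $\lambda_\lr$ and $\lambda_\rel$, together with $N\ge D_0n$, give
\[
\frac{s_\lr}{\lambda_\lr}\lesssim\frac{\log(nL)}n\Big(\frac{\sigma rN^{-1/2}}{D_0N^{-1}}\Big)^2,\qquad
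\frac{s_\rel}{\lambda_\rel}\lesssim\frac{\log(nL)}n\Big(\frac{n_R^{-1/2}}{(rn)^{-1}}\Big)^2 .
\]
For positive $a_1,a_2,b_1,b_2$ and $w\ge0$, we have $(a_1+wa_2)/(b_1+wb_2)\ge(a_1/b_1)\wedge(a_2/b_2)$. So \eqref{eq:main} implies \eqref{eq:orig}. \qed

\section*{Supplement B: Sufficient Conditions for Local Growth}

This supplement shows that Assumption~\ref{a:growth} can be deduced from direct conditions on the model. Call unit vectors $v_1,\dots,v_m$ \emph{spread} if, for all symmetric matrices $B$ and all vectors $u$,
\[
\frac1m\sum_i(v_i^\top Bv_i+u^\top v_i)^2\ge c(\|B\|_F^2+\|u\|^2).
\]

\begin{Proposition}\label{prop}
Fix $r$, and let constants depend on $r$ and on the constants in the following hypotheses. Suppose that Assumption~\ref{a:basic} holds and that:
\begin{enumerate}
\item[(i)] both $\{V_i\}$ and $\{\mu_k\}$ are spread, $R^2\succeq cI$, and $|\beta_2|\ge c$;
\item[(ii)] at least $cD_0$ sources cover all features and satisfy $W_l^\top W_l\succeq cr_lI$;
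\item[(iii)] every cluster has at least $cn/K$ anchors;
\item[(iv)] given $V$ and $z$, the pairs are independent and uniform on $[n]^2$, with $n_R\ge Cn\log n$ and $n_S\ge CK\log K$ for a sufficiently large $C$.
\end{enumerate}
Then, for small $\epsilon$ and with probability at least $1-n^{-50}-K^{-50}$, Assumption~\ref{a:growth}(a,b) holds for a suitable $c_0$, with $\lambda_\lr\gtrsim D_0n/N$ and $\lambda_\rel\gtrsim1$.
\end{Proposition}

\begin{proof}
\emph{Alignment.} Let $Q$ and $Q'$ project onto the column spaces of $[\mathbf 1,V]$ and $[\mathbf 1,V']$, and put $\tau=n^{-1/2}\|(I-Q)V'\|_F\le\epsilon$. Taking $B$ to be a multiple of $I$ shows that the least singular value of $[\mathbf 1,V]$ is at least $c\sqrt n$. In particular $Q_{ii}\lesssim1/n$. Since $\operatorname{rank}Q'\le\operatorname{rank}Q$,
\begin{equation}\label{eq:tau}
\tau\le\|(I-Q)Q'\|_F\le\|(I-Q')Q\|_F\lesssim n^{-1/2}\|(I-Q')V\|_F .
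\end{equation}
Write the rows of $QV'$ as $AV_i+a$. The singular value bound gives $\|A-I\|_F+\|a\|\lesssim\epsilon$. Because the $V_i'$ are unit vectors, the numbers
\[
\|AV_i+a\|^2-1=V_i^\top\{A^\top A-(1-\|a\|^2)I\}V_i+2a^\top AV_i
\]
have root mean square at most $C\tau$. Spreadness bounds both coefficients by $C\tau$. As $A$ is close to $I$, we get $\|a\|\lesssim\tau$, and then $\|A^\top A-I\|_F\lesssim\tau$. The orthogonal polar factor $O$ of $A$ therefore satisfies $\|A-O\|_F\lesssim\tau$. For the matrix $Z$ with rows $Z_i=O^\top V_i'-V_i$, this gives
\[
d^2(V',V)\le\|Z\|_F^2/n\lesssim\tau^2,\qquad\max_i\|Z_i\|\lesssim\epsilon .
\]

\emph{Embeddings.} Each source in (ii) contributes at least $r_l^{-1}\|(I-Q')VW_l^\top\|_F^2\gtrsim n\tau^2$ to $NX_\lr$, by \eqref{eq:tau}. Hence $X_\lr\gtrsim(D_0n/N)\,d^2(V',V)$.

\emph{Relatedness.} Put $H=(\beta_3'-\beta_3)\mathbf 1\mathbf 1^\top+V'R'V'^\top-VRV^\top$. Since $(I-Q')H=-(I-Q')VRV^\top$, inequality \eqref{eq:tau} gives $\|H\|_F\gtrsim n\tau$. Write $H=H_0+H_1$ with $H_1=ZO^\top R'OZ^\top$. Then $H_0$ lies in the fixed space $\mathcal T=\{M:(I-Q)M(I-Q)=0\}$.

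We use the tangent-space sampling argument of matrix completion \citep{cr}, through the matrix Chernoff inequality \citep[Theorem~1.1]{tropp}. It says that if a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $\gamma$, has mean $mI$, then its spectrum lies in $[m/2,2m]$ except with probability at most $2De^{-m/(8\gamma)}$. The projection of a matrix unit $e_ie_j^\top$ onto $\mathcal T$ has squared norm at most $Q_{ii}+Q_{jj}\lesssim1/n$. Apply the inequality to the outer products of these projections, and also to $e_ie_i^\top$, for $(i,j)\in\Omega_R$. With probability at least $1-n^{-50}$,
\[
\frac1{n_R}\sum_{\Omega_R}M_{ij}^2\ge\frac{\|M\|_F^2}{2n^2}\quad\text{for all }M\in\mathcal T,
\]
and each $i$ is the first index of at most $2n_R/n$ pairs. Since $|(H_1)_{ij}|\lesssim\epsilon\|Z_i\|$, the root mean square of $H_1$ is at most $C\epsilon\tau$, both over $\Omega_R$ and over $[n]^2$. For small $\epsilon$, therefore,
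\[
\sqrt{X_\rel}\ge\frac{\|H\|_F}{\sqrt2\,n}-C\epsilon\tau\gtrsim\frac{\|H\|_F}n\gtrsim d(V',V).
\]

\emph{Similarity.} Keep $\lceil cn/K\rceil$ anchors from each cluster and discard the pairs involving any other feature. This only decreases the sum defining $X_\simi$. A draw now selects each entry of $\Theta'-\Theta$ with the same probability, which is of order $K^{-2}$. Repeat the alignment and relatedness arguments with $(\mu,\beta_2I,\beta_1,K)$ in place of $(V,R,\beta_3,n)$. With probability at least $1-K^{-50}$, they give
\[
\sqrt{X_\simi}\gtrsim\|\Theta'-\Theta\|_F/K\gtrsim d(\mu',\mu).
\]
Finally,
\[
\Theta'-\Theta=[\mathbf 1,\mu]\operatorname{diag}\{\beta_1'-\beta_1,(\beta_2'-\beta_2)I\}[\mathbf 1,\mu]^\top+\beta_2'(\mu'\mu'^\top-\mu\mu^\top).
\]
The last term has Frobenius norm at most $CK\,d(\mu',\mu)$, and the least singular value of $[\mathbf 1,\mu]$ is at least $c\sqrt K$. Hence $|\beta_1'-\beta_1|+|\beta_2'-\beta_2|\lesssim\sqrt{X_\simi}$ as well.
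\end{proof}

Part~(c) can hold even when the priors of the non-anchors are diffuse.

\begin{Proposition}
Suppose that Assumption~\ref{a:growth}(b) holds and $|\beta_1|,|\beta_2|\le C_0$. Given $\Omega_S$, let the $z_i$ be independent draws from their priors. If each non-anchor occurs in at most $C_0$ similarity pairs, and never with itself, then Assumption~\ref{a:growth}(c) holds, for suitable constants, with probability at least $1-(rK)^{-50}$.
\end{Proposition}

\begin{proof}
By \eqref{eq:kl}, $n_S\bar\Delta_\simi\ge cn_SX_\simi-\sum\xi_\omega(\eta'_\omega-\eta_\omega)$, where $\xi_\omega=q_\omega-g(\eta_\omega)$ is centered and $|\xi_\omega|\le1$. Repeat Step~3 with $Y=\sum\xi_\omega f_\omega$. Changing the label of a non-anchor $i$ changes $Y$ by at most $a_i=\sum_{\omega\ni i}|f_\omega|$, and $\sum_ia_i^2\le2C_0\sum f_\omega^2$. The bounded differences inequality \citep{mcd} gives $|Y|\le(t\sum_ia_i^2)^{1/2}$ with probability at least $1-2e^{-2t}$. This is the pointwise bound that Step~3 needs, and it yields $\bar\Delta_\simi\ge cX_\simi-C\rho/r$ on $\cN$.
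\end{proof}

\end{document}
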